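# Offset-Loco: Distributing Statistical Estimation with the Fewest Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dual-Loco algorithm of Heinze, McWilliams and Meinshausen, every worker holds a block of features and contributes $m$ random combinations of them to a single sum. It then estimates its own coefficients. We ask how small $m$ can be if the combinations, and the use made of their sum, are chosen as well as possible. For $\ell_2$ penalized problems with smooth convex losses and effective dimension $d$, existing guarantees need order $d/\varepsilon^2$ features in the worst case to reach relative error $\varepsilon$. We show that the answer is $d/\varepsilon^{4/3}$, up to logarithmic factors. The upper bound holds for any number of workers, and the lower bound already holds for logistic regression with two. For weighted logistic regression, no one-round protocol of any kind improves the exponent. These results concern communication: our local solver takes time exponential in $d$.

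## 1 Introduction

We study estimators defined by a penalized loss,
$$
\beta^*=\arg\min_{\beta\in\mathbb R^p} J(\beta),\qquad J(\beta)=\sum_{i=1}^n f_i(x_i^\top\beta)+\frac\lambda2\|\beta\|^2 . \tag{1}
$$
Here $\lambda>0$, each $f_i$ is convex, and $f_i'$ is $\mu_i$-Lipschitz with $\mu_i>0$. Ridge, Huber and logistic regression are examples. Let $X$ have rows $x_i^\top$ and put $M=\operatorname{diag}(\mu_i)$. The *effective dimension* of the problem is
$$
d_\lambda=\operatorname{tr}\big[X^\top MX\,(X^\top MX+\lambda I)^{-1}\big]\le\operatorname{rank}X .
$$

Suppose that the columns of $X=[X_1,\dots,X_K]$ are divided among $K$ workers, all of whom know the losses. In Dual-Loco [1], worker $k$ sends an $n\times m$ matrix of random features $X_k\Pi_k$, and these matrices are added. Each worker then reports its own block of an estimate $\hat\beta$. The goal is
$$
\|\hat\beta-\beta^*\|\le\varepsilon\|\beta^*\|. \tag{2}
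$$

This architecture leaves two choices open. A worker has seen $X_k$ when it picks $\Pi_k$, so the projection may depend on the data. Also, the sum need not be used as a set of extra covariates. How many features are needed if both choices are made optimally?

**Our contribution.** Let $d\ge d_\lambda$ be a known bound, and let the workers share a random seed.

- In §3 and §4 we give an algorithm, Offset-Loco, which attains (2) from one sum of $O(d\,\varepsilon^{-4/3}\log^2n)$ features. It covers every problem of the form (1) and every partition.
- In §5 we show that this number is optimal up to logarithmic factors for the logistic and smoothed hinge losses. With two observation weights, the corresponding bound in bits holds for arbitrary messages.
- We also show that randomness is essential: deterministic protocols cannot improve on the exponent 2.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\log$ has base 2, and $c,C$ are positive absolute constants.

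## 2 Related work

### 2.1 Distributed estimation

Loco [2] introduced one-round estimation with distributed features for ridge regression. Dual-Loco [1] extended it to smooth losses and replaced concatenation by summation. Its guarantee needs $m$ of order $Kr\log r/\varepsilon^2$, where $r$ is the rank of $X$. Its authors also raise the general problem of comparing their communication cost with lower bounds.

The lower bounds we know of for distributed features address other tasks. They include bounds on the number of rounds for restricted iterative methods [3], on coreset construction [4], and on interactive sparse regression at statistical accuracy [5].

### 2.2 Random projections and sketches

Dual random projection [6] recovers $\beta^*$ from a projection that is independent of the data, with an error bound of order $m^{-1/2}$. Iterating reduces the error [6, 7], but with distributed features every iteration costs another round.

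**Adaptive projections.** The closest work is that of Lacotte and Pilanci [8]. They take $\Pi=X^\top\Omega$ with $\Omega$ random. If $P$ is the projector onto the range of $\Pi$, their error bound is of order $\sqrt{\mu/\lambda}\,\|X(I-P)\|$ for $\mu$-smooth losses. This is small when the spectrum decays quickly, but its worst case at effective dimension $d$ is still $\sqrt{d/m}$. We use their estimator as a pilot and correct it within the same round. Up to logarithmic factors, the error becomes $(d/m)^{3/4}$.

**Other ingredients.** Combining a low-rank approximation with a sketch of its residual is the idea behind Hutch++ [9]. Our estimator for nonlinear sums uses the recursive subsampling weights of Braverman and Ostrovsky [10]; see also [11, 12]. Our lower bound combines indexing with the difficulty of estimating Hamming distances [13], as Andoni et al. [14] do for quadratic forms. What is new is the recovery of a convex minimizer from such sketches, and an instance in which the nonlinearity of the loss forces the exponent $4/3$.

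## 3 The Offset-Loco algorithm

Replace $x_i$ by $\sqrt{\mu_i/\lambda}\,x_i$, $f_i(z)$ by $f_i(z/\sqrt{\mu_i})$, and $\beta$ by $\sqrt\lambda\,\beta$. This preserves $d_\lambda$ and (2), so for the upper bound we assume $\lambda=\mu_i=1$. Write $F(z)=\sum_if_i(z_i)$ and $G=XX^\top=\sum_kX_kX_k^\top$.

For a design matrix $A$ and an *offset* $e\in\mathbb R^n$, define
$$
\Phi_e(w)=F(Aw+e)+\tfrac12\|w\|^2,\qquad w(e)=\arg\min\Phi_e,\qquad \alpha(e)=-\nabla F(Aw(e)+e). \tag{3}
$$
The algorithm learns part of $X$ exactly and uses it as the design $A$. The rest of $X$ enters as an offset, which the workers see only through a sketch.

> **Algorithm 1: Offset-Loco**
>
> **Input:** blocks $X_k$, losses $f_i$, and a shared random matrix $\Omega=[\Omega_0,S^\top]$.
>
> Each worker $k$, in parallel:
>
> 1. Sends $X_k\Pi_k$, where $\Pi_k=X_k^\top\Omega$.
> 2. Receives the sum $[Z_0,Z_1]=[G\Omega_0,\,GS^\top]$.
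> 3. Writes $\Omega_0^\top Z_0=U\Lambda U^\top$, keeping only nonzero eigenvalues, and sets $Q=U\Lambda^{-1/2}$, $A=Z_0Q$.
> 4. Solves (3) with offset zero, obtaining $w_0=w(0)$ and $\alpha_0=\alpha(0)$.
> 5. Computes $\hat w\leftarrow\texttt{OffsetSolver}(A,\;Z_1^\top\alpha_0-SAw_0)$.
> 6. Returns $\hat\beta_k=X_k^\top\big(\alpha_0+\Omega_0Q(\hat w-w_0)\big)$.
>
> **Output:** $\hat\beta=[\hat\beta_1,\dots,\hat\beta_K]$.

All workers carry out Steps 3–5 identically.

**Steps 3 and 4. The pilot.** The entries of $\Omega_0$ are independent signs. The columns of $V=X^\top\Omega_0Q$ form an orthonormal basis of the range of $X^\top\Omega_0$, and $A=XV$. Put
$$
P=VV^\top,\qquad R=G-AA^\top=X(I-P)X^\top .
$$
With about $d/s$ columns in $\Omega_0$ we have $\|R\|\le s$ (Lemma 4).

**Step 5. `OffsetSolver`.** The part of the linear predictor that the pilot omits is close to $e=R\alpha_0$. Computing $e$ would take a second round. Its sketch, however, is already available: $G$ is symmetric and $w_0=A^\top\alpha_0$, so
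$$
Se=Z_1^\top\alpha_0-SAw_0 .
$$
The matrix $S$ is drawn independently of $\Omega_0$, and hence of $e$. With about $d/\eta^4$ rows, it determines $w(e)$ to within $\eta\|e\|$ (Lemma 7).

**Step 6. Recovering the coefficients.** Since $PX^\top\alpha_0=Vw_0$, the concatenated output is
$$
\hat\beta=V\hat w+(I-P)X^\top\alpha_0 . \tag{4}
$$

## 4 Offset-Loco approximation error

**Theorem 1 (Offset-Loco error bound).** *Let $n\ge2$, $d\ge1$ and $0<\varepsilon<1$. There is a distribution of matrices $\Omega\in\{0,\pm1\}^{n\times m}$, depending only on $n,d,\varepsilon$, with*
$$
m\le C\,d\,\varepsilon^{-4/3}\log^2n ,
$$
*for which the following holds. For every problem (1) with $d_\lambda\le d$ and every partition of its features, Algorithm 1 satisfies (2) with probability at least $1-n^{-4}$.*

*Proof.* Let $\alpha^*=-\nabla F(X\beta^*)$, so that $\beta^*=X^\top\alpha^*$. Put $e^*=X(I-P)\beta^*=R\alpha^*$. Then
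$$
X\beta^*=AV^\top\beta^*+e^*,\qquad V^\top\beta^*=A^\top\alpha^* .
$$
This is the optimality condition for (3), so $w(e^*)=V^\top\beta^*$ and $\alpha(e^*)=\alpha^*$.

Suppose that $\|R\|=\|X(I-P)\|^2\le s\le1$. Lemma 3 gives
$$
\|\alpha_0-\alpha^*\|\le\|e^*\|\le\sqrt s\,\|\beta^*\| .
$$
Hence $\|e-e^*\|\le s^{3/2}\|\beta^*\|$ and $\|e\|\le2\sqrt s\,\|\beta^*\|$. By (4),
$$
\hat\beta-\beta^*=V\big(\hat w-w(e)\big)+V\big(w(e)-w(e^*)\big)+(I-P)X^\top(\alpha_0-\alpha^*).
$$
If also $\|\hat w-w(e)\|\le\eta\|e\|$, another application of Lemma 3 yields
$$
\|\hat\beta-\beta^*\|\le\big(2\eta\sqrt s+\tfrac32s\big)\|\beta^*\| . \tag{5}
$$

If $d\varepsilon^{-4/3}\ge n$, take $\Omega=\Omega_0=I$ and $\hat w=w_0$. Then $R=0$ and the output is exact. Otherwise choose
$$
s=\frac{\varepsilon^{4/3}}{4\log^2n},\qquad \eta=\frac{\varepsilon^{1/3}\log n}2\ge\frac1{2n}.
$$
The factor in (5) is then at most $\varepsilon/2+3\varepsilon/8$.

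Lemma 4 gives $\|R\|\le s$ using $O(d/s+\log n)$ columns. Since $AA^\top\preceq G$, the effective dimension of $A$ is at most $d$. Conditionally on $\Omega_0$, Lemma 7 therefore gives the required $\hat w$ using $O(d\eta^{-4}\log^6n)$ further columns. Both counts are $O(d\varepsilon^{-4/3}\log^2n)$, and each lemma fails with probability at most $n^{-5}$. ∎

The exponent comes from balancing the cost $d/s$ of the pilot against the cost $d(\sqrt s/\varepsilon)^4$ of the correction. Inequality (5) also holds with $s$ equal to the actual value of $\|R\|$, when this is at most 1. It thus improves the $O(\sqrt s)$ bound of [8] by a factor of order $\eta+\sqrt s$, whatever the spectrum.

**Word length.** In the original units, $\Pi_k=X_k^\top M^{1/2}\Omega$. Suppose that $p\le n^{O(1)}$ and that the entries of $X$ and $M^{1/2}$ are fixed-point numbers with $O(\log n)$ bits. Every entry of a message can then be sent exactly in $O(\log n)$ bits.

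**Cross validation.** The message does not involve $\lambda$, and it involves the losses only through $M$. Holding out observation $i$ amounts to setting $f_i=0$. One sum therefore serves $v$ folds and $l$ values of $\lambda$ with $d_\lambda\le d$, with failure probability at most $vl\,n^{-4}$.

## 5 Lower bounds

In a *one-round protocol*, every worker broadcasts one message of fixed length. The message may depend on its block, the losses, $\lambda$, and shared or private randomness. Each worker then computes its coefficients from what it knows and from all messages.

We call such a protocol a *feature protocol* if the messages are matrices $X_k\Pi_k$, possibly rounded entrywise by a fixed deterministic rule. The matrix $\Pi_k$ may depend on anything worker $k$ knows.

Let $\ell$ be the logistic loss $\ln(1+e^{-z})$, or the smoothed hinge loss, for which $-\ell'(z)=\min\{1,\max\{0,1-z\}\}$.

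**Theorem 2 (One-round lower bounds).** *There are $c,\varepsilon_0>0$ such that the following holds for $K\ge2$, $d\ge4$ and $0<\varepsilon\le\varepsilon_0$. Put $\bar\varepsilon=\varepsilon\ln(1/\varepsilon)$. Suppose that a one-round protocol attains (2) with probability at least $9/10$ on every problem with $n$ observations, $d_\lambda\le d$, and the losses specified below.*

**(a)** *Let $f_i=\ell$ and $n\ge(d\varepsilon^{-4/3})^5$. A feature protocol with $m$ columns and $\omega$ bits per entry has $m\omega\ge c\,d\,\bar\varepsilon^{-4/3}$.*

**(b)** *Let $f_i=\mu_i\ell$, with weights $\mu_i$ taking two values, and let $n\ge d\varepsilon^{-4/3}$. Some message has at least $c\,nd\,\bar\varepsilon^{-4/3}$ bits.*

**(c)** *With the losses of (b) and $n\ge d\varepsilon^{-2}$, a deterministic protocol has a message of at least $c\,nd\,\bar\varepsilon^{-2}$ bits.*

*Proof.* We use two workers and give any others zero columns.

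**The instances.** Let
$$
b=\lfloor d/2\rfloor-1\ge d/6,\qquad D=4000+\lceil4\ln(1/\varepsilon)\rceil .
$$
For (a) and (b), let $h$ be the largest power of 16 not exceeding $(96\varepsilon D)^{-4/3}$, and put $\nu=h^{-1/4}$. For (c), use $(96\varepsilon D)^{-2}$ instead, and put $\nu=h^{-1/2}$. In both cases $D\ge2\ln h$, and $h\ge192^4$ if $\varepsilon_0$ is small enough.

Put $q=bh$ and $\varrho=Dh\sqrt b$. Let $N=q$ in (a), and $N=n-q\ge n/2$ in (b) and (c). Let $W$ be the smallest power of 4 with $W\ge4N\varrho^3$, and set $\kappa=D\sqrt h/(W|\ell'(0)|)$.

Worker 1 holds strings $\sigma^1,\dots,\sigma^N\in\{\pm1\}^q$. Worker 2 holds an index $i\le N$ and a string $\pi\in\{\pm1\}^q$. Coordinates are indexed by pairs $(l,j)$ with $l\le b$ and $j\le h$. Worker 1 owns coefficients $a\in\mathbb R^q$, and worker 2 owns $w\in\mathbb R^b$ and $t\in\mathbb R$. With $\lambda=1$, the objective is
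$$
\begin{aligned}
J(a,w,t)={}&\sum_{l,j}\ell\Big(\frac{a_{lj}}{\sqrt h}+\nu\pi_{lj}w_l\Big)
+W\sum_{r=1}^N\ell\Big(\kappa\langle\sigma^r,a\rangle+Wt\,\mathbf 1\{r\ne i\}\Big)\\
&+\tfrac12\big(\|a\|^2+\|w\|^2+t^2\big).
\end{aligned} \tag{6}
$$
Each worker's columns depend only on its own input. The coefficient $t$ switches off all terms of the second sum except $r=i$, and this term pushes $a$ to about $D\sqrt h\,\sigma^i$. The terms of the first sum then lie on the two nearly linear pieces of $\ell$. There, almost no curvature damps the response of $w$ to $\sigma^i$.

To make this precise, define $Y(\sigma,\pi)\in\mathbb R^b$ by $Y_l=\sum_j\pi_{lj}\mathbf 1\{\sigma_{lj}=-1\}$. Lemma 8 shows that $d_\lambda\le d$ and that, for $Y=Y(\sigma^i,\pi)$,
$$
\|\beta^*\|\le2\varrho,\qquad \|w^*-\nu Y\|\le4\sqrt b+2\nu\mathcal E,\qquad
\mathcal E^2:=\sum_lY_l^2\,\mathbf 1\{\nu^2|Y_l|>D/2\}. \tag{7}
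$$
We will also use that a Hamming ball of radius $q/4$ contains at most $2^{0.82q}$ strings.

**Randomized protocols.** Draw the $\sigma^r$ and $\pi$ independently and uniformly, and put $\Delta=\nu\sqrt q=h^{1/4}\sqrt b$. By the choice of $h$, both $2\varepsilon\varrho$ and $4\sqrt b$ are at most $\Delta/48$. Since $\mathbb EY_l^4\le3h^2$, we have $\mathbb E\mathcal E^2\le12q/D^2$. Thus
$$
\mathbb P(2\nu\mathcal E>\Delta/48)\le48^3/D^2<0.01 .
$$
For each $i$, the output $\hat w$ of worker 2 therefore satisfies
$$
\mathbb P\big(\|\hat w-\nu Y(\sigma^i,\pi)\|>\Delta/16\big)\le0.11 . \tag{8}
$$

Let $\mathcal M$ be the message of worker 1, and let $\mathcal R$ be all the randomness of the protocol. Neither depends on $(i,\pi)$. Given them, $\hat w$ is a function of $(i,\pi)$. Let $\mathcal L_i$ be the set of strings $\sigma$ such that
$$
\|\hat w(i,\pi)-\nu Y(\sigma,\pi)\|\le\Delta/16
$$
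for at least $7/8$ of all $\pi$. By (8) and Markov's inequality, $\mathbb P(\sigma^i\in\mathcal L_i)\ge0.12$.

Take distinct $\sigma,\sigma'\in\mathcal L_i$ at Hamming distance $k$, and put $\Xi=\|Y(\sigma,\pi)-Y(\sigma',\pi)\|^2$. By the triangle inequality, $\Xi\le q/64$ for at least $3/4$ of all $\pi$. On the other hand, $\mathbb E_\pi\Xi=k$ and $\mathbb E_\pi\Xi^2\le3k^2$. The Paley–Zygmund inequality gives
$$
\mathbb P_\pi(\Xi>k/16)\ge\tfrac13(15/16)^2>\tfrac14 .
$$
Hence $k<q/4$, and so $|\mathcal L_i|\le2^{0.82q}$. Conditioning on whether $\sigma^i\in\mathcal L_i$, we bound the entropy by
$$
H(\sigma^i\mid\mathcal M,\mathcal R)\le1+0.12\cdot0.82q+0.88q\le0.98q .
$$
Summing over $i$ gives
$$
H(\mathcal M\mid\mathcal R)\ge Nq-\sum_iH(\sigma^i\mid\mathcal M,\mathcal R)\ge Nq/50 . \tag{9}
$$
Since $q\ge c\,d\,\bar\varepsilon^{-4/3}$, this proves (b).

For (a), replace each observation of weight $W$ by $W$ copies of weight 1. The number of rows becomes
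$$
q+qW\le32q^2\varrho^3\le(d\varepsilon^{-4/3})^5,
$$
and we pad with zero rows to reach $n$. Neither $\beta^*$ nor $d_\lambda$ changes. The rows of $X_1$ now fall into at most $2q+1$ fixed groups of identical rows, and so do the rows of $X_1\Pi_1$. Thus (9) gives $(2q+1)m\omega\ge q^2/50$, which proves (a).

**Deterministic protocols.** Now $\nu^2|Y_l|\le1$, so $\mathcal E=0$. By (7), for every input,
$$
\|\hat w-\nu Y(\sigma^i,\pi)\|\le2\varepsilon\varrho+4\sqrt b\le\sqrt q/24 .
$$
Suppose that two inputs of worker 1 give the same message, and that their $i$th strings $\sigma,\sigma'$ differ in $k$ places. For $\pi=\sigma'$, the entries of $Y(\sigma,\pi)-Y(\sigma',\pi)$ add up to $k$. Hence $\nu k/\sqrt b\le\sqrt q/12$, that is, $k\le q/12$. Each message thus arises from at most $2^{0.82qN}$ of the $2^{qN}$ inputs, and needs at least $0.18qN$ bits. Here $q\ge c\,d\,\bar\varepsilon^{-2}$, which proves (c). ∎

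In these instances the entries of $X$ and $M^{1/2}$ are dyadic numbers with $O(\log n)$ bits. Theorems 1 and 2 therefore match up to powers of $\log n$. For $n\ge d\varepsilon^{-4/3}$, the one-round communication complexity of the class (1) on such inputs is
$$
\widetilde\Theta\big(nd\,\varepsilon^{-4/3}\big)\ \text{ bits per worker.}
$$

## 6 Conclusions and further work

A single sum of linear features, the architecture of Dual-Loco, is optimal up to logarithmic factors among all one-round protocols for the class (1). The rate $\varepsilon^{-2}$ of earlier guarantees is not: the optimal rate is $\varepsilon^{-4/3}$.

Two limitations remain. First, `OffsetSolver` solves $n^{O(d)}$ convex programs, and we do not know whether the same rate can be reached in polynomial time. Second, the lower bound uses losses with two nearly linear pieces, and it covers arbitrary messages only when weights are allowed. Particular losses may need less communication.

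---

# Supplementary Information

## A Supplementary results

We begin with two standard facts. The first controls how (3) depends on the offset.

**Lemma 3 (Stability).** *For any design $A$ we have $w(e)=A^\top\alpha(e)$, and*
$$
\|\alpha(e)-\alpha(e')\|\le\|e-e'\|,\qquad \|w(e)-w(e')\|\le\tfrac12\|e-e'\| .
$$
*Moreover, for every $w$,*
$$
\Phi_e(w)-\min\Phi_e\ge\tfrac12\|w-w(e)\|^2+\tfrac12\|\nabla F(Aw+e)+\alpha(e)\|^2 . \tag{10}
$$

*Proof.* The first identity is the optimality condition. A convex function with 1-Lipschitz gradient satisfies [15, Theorem 2.1.5]
$$
F(z')\ge F(z)+\langle\nabla F(z),z'-z\rangle+\tfrac12\|\nabla F(z')-\nabla F(z)\|^2 .
$$
Taking $z=Aw(e)+e$ and $z'=Aw+e$ gives (10).

Next, let $\delta\alpha,\delta w,\delta e$ denote the differences between the problems with offsets $e$ and $e'$. Applying the inequality in both directions and adding gives
$$
\|\delta\alpha\|^2\le-\langle\delta\alpha,A\,\delta w+\delta e\rangle\le-\|\delta w\|^2+\|\delta\alpha\|\|\delta e\| .
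$$
Both Lipschitz bounds follow. ∎

For the second fact we use Theorem 1.4 of [16]. Let $\Gamma$ be an $m\times n$ matrix of independent signs, $\mathcal T\subset\mathbb R^n$ a bounded set, and $g$ a standard Gaussian vector. For $x\ge0$, with probability at least $1-e^{-x^2}$,
$$
\sup_{z\in\mathcal T}\big|\|\Gamma z\|-\sqrt m\|z\|\big|\le C\Big(\mathbb E\sup_{z\in\mathcal T}\langle g,z\rangle+x\sup_{z\in\mathcal T}\|z\|\Big). \tag{11}
$$

**Lemma 4 (Residual of the pilot).** *Let $0<s\le1$, and let $\Omega_0$ have $m_0\ge C(d/s+\log n)$ columns. Then $\|X(I-P)\|^2\le s$ with probability at least $1-n^{-5}$.*

*Proof.* Let $\mathcal T$ be the image of the unit ball under $X(X^\top X+sI)^{-1/2}$. Its points have norm at most 1, and
$$
\Big(\mathbb E\sup_{z\in\mathcal T}\langle g,z\rangle\Big)^2\le\operatorname{tr}\big[X^\top X(X^\top X+sI)^{-1}\big]\le d/s .
$$
By (11), with the stated probability, every $z\in\mathcal T$ with $\Omega_0^\top z=0$ has $\|z\|^2\le1/2$. If $Pv=0$ and $v\ne0$, then $Xv/(\|Xv\|^2+s\|v\|^2)^{1/2}$ is such a point. Hence $\|Xv\|^2\le s\|v\|^2$. ∎

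From now on, a *sketch* is a random matrix $S$ with $n$ columns and entries in $\{0,\pm1\}$. Its distribution depends only on the numerical parameters of the lemma concerned, and its randomness is known to the solver. The next lemma estimates nonlinear sums from a sketch.

**Lemma 5 (Separable sums).** *For $0<\theta\le1$ and $0<\xi<1/2$ there is a sketch with $O(\theta^{-2}\log^4n\,\log(1/\xi))$ rows and the following property. Fix $e\in\mathbb R^n$, a positive number $\rho\ge\|e\|$, and functions $g_i:\mathbb R\to\mathbb R^k$. Let $g_i$ be $c_i$-Lipschitz between $0$ and $e_i$. From $Se$, $\rho$ and the $g_i$, one can estimate $\sum_ig_i(e_i)$ to within $\theta\rho\,(\sum_ic_i^2)^{1/2}$, with probability at least $1-\xi$. The $c_i$ need not be known.*

*Proof.* See Appendix B. ∎

We apply this first to a design with few columns, which may have arbitrarily large norm.

**Lemma 6 (Few coefficients).** *For $d\ge1$ and $1/(24n)\le\gamma\le1$ there is a sketch with $O(d\gamma^{-4}\log^5n)$ rows and the following property. Fix a problem (3) whose design $B$ has $k\le3d$ columns, and a positive number $\rho\ge\|e\|$. From $Se$, $\rho$, $B$ and the losses, one can find $\hat u$ such that*
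$$
\Phi_e(\hat u)\le\min\Phi_e+\tfrac12\gamma^2\rho^2
$$
*with probability at least $1-n^{-10}$.*

*Proof.* Let $u^0$ minimize $\Phi_0$, let $u^*$ minimize $\Phi_e$, and let $b_i^\top$ be the rows of $B$.

*Localization.* By smoothness,
$$
\begin{aligned}
\Phi_0(u^*)&\le\Phi_e(u^*)+\langle\alpha(e),e\rangle+\rho^2/2,\\
\Phi_e(u^*)\le\Phi_e(u^0)&\le\Phi_0(u^0)-\langle\alpha(0),e\rangle+\rho^2/2 .
\end{aligned}
$$
Lemma 3 gives $\langle\alpha(e)-\alpha(0),e\rangle\le\rho^2$. So $u^*$ belongs to the known compact convex set
$$
\mathcal C=\{u:\Phi_0(u)\le\Phi_0(u^0)+2\rho^2\}.
$$
By (10),
$$
\|\nabla F(Bu)-\nabla F(Bu^0)\|\le2\rho\qquad\text{for }u\in\mathcal C. \tag{12}
$$

*A finite set of candidates.* The function $H_i(a)=\int_{-\rho}^\rho f_i'(a+y)\,dy$ is continuous and nondecreasing. Because $f_i'$ is monotone, for $|x|\le\rho$ we have
$$
\big|[f_i(a+x)-f_i(a)]-[f_i(a'+x)-f_i(a')]\big|\le|H_i(a)-H_i(a')| . \tag{13}
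$$
By (12), $H_i(b_i^\top u)$ lies within $5\rho^2$ of $2\rho f_i'(b_i^\top u^0)$ for all $u\in\mathcal C$.

Put $\zeta=\gamma^2\rho^2/(4n)$. For each $i$ and each integer multiple $j\zeta$ in this interval, consider the set $\{u:H_i(b_i^\top u)\ge j\zeta\}$. It is a closed half-space, the empty set, or all of $\mathbb R^k$. There are at most $N_0=41n^2/\gamma^2$ such sets. By the usual count for hyperplane arrangements, membership in them divides $\mathcal C$ into at most $(N_0+1)^k$ convex cells. On the closure of a cell, each $H_i(b_i^\top u)$ varies by at most $\zeta$.

Let $\mathcal N$ consist of the minimizers of $\Phi_0$ over these closures. If $u\in\mathcal N$ comes from the cell containing $u^*$, then (13) gives
$$
\Phi_e(u)-\Phi_e(u^*)\le\Phi_0(u)-\Phi_0(u^*)+n\zeta\le\gamma^2\rho^2/4 . \tag{14}
$$

*Selection.* For $u\in\mathcal N$ define
$$
g_{u,i}(x)=f_i(b_i^\top u+x)-f_i(b_i^\top u)-f_i'(b_i^\top u^0)\,x .
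$$
Then $\Psi(u)=\Phi_0(u)+\sum_ig_{u,i}(e_i)$ differs from $\Phi_e(u)$ by a constant that does not depend on $u$. Between $0$ and $e_i$, the function $g_{u,i}$ is Lipschitz with constant
$$
c_i=|f_i'(b_i^\top u)-f_i'(b_i^\top u^0)|+|e_i| .
$$
By (12), $(\sum_ic_i^2)^{1/2}\le3\rho$.

Apply Lemma 5 with $\theta=\gamma^2/24$ and $\xi=n^{-10}(N_0+1)^{-3d}$, so that $\log(1/\xi)=O(d\log n)$. By a union bound, one sketch estimates every $\Psi(u)$, $u\in\mathcal N$, to within $\gamma^2\rho^2/8$. Let $\hat u$ be the candidate with the smallest estimate. It is within $\gamma^2\rho^2/4$ of the best candidate in objective value, and (14) completes the proof. ∎

We can now define `OffsetSolver`. It applies Lemma 6 to the large singular directions of $A$ and a contraction to the others.

**Lemma 7 (`OffsetSolver`).** *For $d\ge1$ and $\eta\ge1/(2n)$ there is a sketch with at most $Cd\eta^{-4}\log^6n$ rows and the following property. Fix a problem (3) with $\operatorname{tr}[A^\top A(A^\top A+I)^{-1}]\le d$. From $Se$, $A$ and the losses, one can find $\hat w$ such that $\|\hat w-w(e)\|\le\eta\|e\|$ with probability at least $1-n^{-5}$.*

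*Proof.* If $\eta\ge1/2$, then $\hat w=w(0)$ works by Lemma 3, and no rows are needed. Otherwise put $\gamma=\eta/12$. The sketch consists of independent blocks of rows, one for each step below. We analyze each step conditionally on the earlier blocks.

By (11) with $\mathcal T=\{e\}$, a block of $O(\log n)$ rows gives $\rho$ with $\|e\|\le\rho\le2\|e\|$, except with probability $n^{-10}$. If $\rho=0$, return $w(0)$.

Rotate the coefficients so that $A$ has orthogonal columns. Write $A=[B,T]$, where $B$ contains the columns of squared norm greater than $1/2$. The bound on the effective dimension shows that $B$ has at most $3d$ columns, and that
$$
\|T\|^2\le1/2,\qquad \|T\|_F^2\le3d/2 .
$$
Let $t_i^\top$ be the rows of $T$, and write $w(e)=(u^*,v^*)$. Let $v_0$ be the second component of $w(0)$, so that $\|v_0-v^*\|\le\rho/2$. Given $v_j$, perform two steps.

1. Apply Lemma 6 with design $B$ and losses $f_i(\,\cdot+t_i^\top v_j)$. Call the result $u_j$.
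2. Let $\tilde\alpha_j=-\nabla F(Bu_j+Tv_j+e)$, a vector the solver does not know. Apply Lemma 5 with $\theta=\gamma/\sqrt{2d}$ and $\xi=n^{-10}$ to the $\|t_i\|$-Lipschitz functions
$$
g_i(x)=-t_i\,f_i'(b_i^\top u_j+t_i^\top v_j+x).
$$
This gives $v_{j+1}$ with $\|v_{j+1}-T^\top\tilde\alpha_j\|\le\gamma\rho$.

The problem with design $B$ and offset $Tv^*+e$ has solution $u^*$ and dual vector $\alpha(e)$. Compare it with the problem with offset $Tv_j+e$, which $u_j$ solves to within $\gamma^2\rho^2/2$. Writing $r_j=\|v_j-v^*\|$, Lemma 3 gives
$$
\|\tilde\alpha_j-\alpha(e)\|\le\gamma\rho+\|T\|r_j,\qquad \|u_j-u^*\|\le\gamma\rho+\tfrac12\|T\|r_j .
$$
Since $v^*=T^\top\alpha(e)$, it follows that
$$
r_{j+1}\le\gamma\rho+\|T\|(\gamma\rho+\|T\|r_j)\le2\gamma\rho+r_j/2 .
$$
At $j=\lceil\log(1/\gamma)\rceil$ we therefore have $r_j\le5\gamma\rho$ and $\|u_j-u^*\|\le3\gamma\rho$. Return $\hat w=(u_j,v_j)$, whose error is at most $6\gamma\rho\le\eta\|e\|$.

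We used $2j+2=O(\log n)$ blocks, each with $O(d\gamma^{-4}\log^5n)$ rows. The failure probability is at most $(2j+2)n^{-10}\le n^{-5}$. ∎

## B Proof of the separable sums lemma

*Proof of Lemma 5.* Write $\|c\|^2=\sum_ic_i^2$. We first obtain error $\theta\rho\|c\|/3$ with probability at least $0.8$.

*The sketch.* Let $L=\lceil\log(20n)\rceil$ and $I_0=\{1,\dots,n\}$. Form $I_{j+1}$ by keeping each element of $I_j$ independently with probability $1/2$. Let $e_{I_j}$ be $e$ with the entries outside $I_j$ set to zero. With an independent $t\times n$ sign matrix $\Gamma$, the sketch records $\Gamma e_{I_j}$ for $0\le j<L$.

*Estimates of the coordinates.* Put
$$
\tilde e^{\,j}=\frac1t\Gamma^\top\Gamma e_{I_j},\qquad \tau_j=\frac{2^{-j/2}\,\theta\rho}{30\sqrt L}.
$$
Let $E_j$ be the event that $|\tilde e^{\,j}_i-e_i|\le\tau_j$ for all $i\in I_j$.

By Markov's inequality, $\sum_{j<L}2^j\|e_{I_j}\|^2\le20L\rho^2$ with probability at least $0.95$. Condition on sets $I_j$ with this property. For $i\in I_j$,
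$$
\tilde e^{\,j}_i-e_i=\frac1t\sum_{r=1}^t\ \sum_{i'\in I_j\setminus\{i\}}\Gamma_{ri}\Gamma_{ri'}e_{i'} .
$$
This is a weighted sum of independent signs, whose squared weights add up to at most $20L\rho^22^{-j}/t$. By Hoeffding's inequality, it exceeds $\tau_j$ in absolute value with probability at most $2\exp(-t\theta^2/(36000L^2))$.

Choose $t=O(\theta^{-2}L^2\log n)$ so that these probabilities add up to at most $0.05$. The sketch then has $tL=O(\theta^{-2}\log^4n)$ rows. Also $\mathbb P(I_L\ne\emptyset)\le0.05$. So with probability at least $0.85$, all $E_j$ hold and $I_L$ is empty.

Let $\hat e^{\,j}_i$ be the point of $[\tilde e^{\,j}_i-\tau_j,\ \tilde e^{\,j}_i+\tau_j]$ nearest to zero. On $E_j$, for $i\in I_j$, it lies between $0$ and $e_i$ and within $2\tau_j$ of $e_i$.

*The estimate of the sum.* Following [10], use the weights
$$
\chi_{ij}=2^j\mathbf 1\{i\in I_j\}-2^{j+1}\mathbf 1\{i\in I_{j+1}\},
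$$
and return $\sum_{j<L}\sum_{i\in I_j}\chi_{ij}\,g_i(\hat e^{\,j}_i)$. If $I_L$ is empty, the weights telescope to $\sum_{j<L}\chi_{ij}=1$. If all $E_j$ hold as well, the error of the estimate equals
$$
\mathcal D=\sum_{j<L}\mathbf 1_{E_j}\sum_{i\in I_j}\chi_{ij}\big(g_i(\hat e^{\,j}_i)-g_i(e_i)\big).
$$

Given $\Gamma$ and $I_0,\dots,I_j$, the event $E_j$, the values $\hat e^{\,j}_i$ and all terms from earlier levels are determined. Under the same conditioning, the weights $\chi_{ij}$, $i\in I_j$, are independent and uniform on $\{\pm2^j\}$. All cross terms in $\mathbb E\|\mathcal D\|^2$ therefore vanish, and
$$
\mathbb E\|\mathcal D\|^2\le\sum_{j<L}\sum_{i=1}^n2^{-j}\cdot4^j\cdot4\tau_j^2c_i^2=\frac{4\theta^2\rho^2\|c\|^2}{900}.
$$
By Markov's inequality, $\|\mathcal D\|>\theta\rho\|c\|/3$ with probability at most $0.04$. The estimate is thus within $x=\theta\rho\|c\|/3$ of the true sum with probability at least $0.8$.

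*Amplification.* We use the usual median argument for vectors; see [17]. Take $O(\log(1/\xi))$ independent copies. With probability at least $1-\xi$, more than half of the estimates are within $x$ of the true sum. Among balls centred at an estimate and containing more than half of the estimates, choose one of least radius, and return its centre. That radius is at most $2x$, and the ball contains an accurate estimate. The centre is therefore within $3x$ of the true sum. ∎

## C Supplementary material for Section 5

**Lemma 8 (Solution of the hard instance).** *The problem (6) has $d_\lambda\le d$, and its minimizer $\beta^*=(a^*,w^*,t^*)$ satisfies (7).*

*Proof.* For both losses, $\psi=-\ell'$ is nonincreasing and 1-Lipschitz, takes values in $[0,1]$, and satisfies
$$
\psi(0)\ge\tfrac12,\qquad |\psi(z)-\mathbf 1\{z<0\}|\le e^{-|z|}. \tag{15}
$$
In particular, $\kappa\sqrt q\le2\varrho/W$.

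*Effective dimension.* Let $G_k=M^{1/2}X_kX_k^\top M^{1/2}$, where $M$ contains the observation weights. The matrix $(G_1+G_2+I)^{-1}$ is dominated by both $I$ and $(G_2+I)^{-1}$. Hence
$$
d_\lambda\le\operatorname{tr}G_1+\operatorname{rank}G_2\le\big(q/h+NW\kappa^2q\big)+(b+1)\le2b+2\le d .
$$

*An approximate minimizer.* Put $a^\circ=D\sqrt h\,\sigma^i=W\kappa\psi(0)\,\sigma^i$, so that $\|a^\circ\|=\varrho$. Let $(w^\circ,t^\circ)$ minimize $J(a^\circ,\cdot,\cdot)$, and write $\beta^\circ=(a^\circ,w^\circ,t^\circ)$. For every $r$,
$$
|\kappa\langle\sigma^r,a^\circ\rangle|\le2\varrho^2/W\le1/(2\varrho)\le1 .
$$
Let $\psi_r$ be the value of $\psi$ at the argument of the $r$th term in the second sum of (6), evaluated at $\beta^\circ$. Then $|\psi_i-\psi(0)|\le1/(2\varrho)$.

Optimality in $t$ gives $t^\circ=W^2\sum_{r\ne i}\psi_r\ge0$. If $t^\circ>1$, then (15) would give $t^\circ\le W^3e^{1-W}<1$. So $t^\circ\le1$ and $\sum_{r\ne i}\psi_r\le W^{-2}$.

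Only the $a$-component of $\nabla J(\beta^\circ)$ can be nonzero. The first sum in (6) contributes a vector of norm at most $\sqrt{q/h}=\sqrt b$. The second sum and the penalty together contribute
$$
W\kappa\Big[(\psi(0)-\psi_i)\sigma^i-\sum_{r\ne i}\psi_r\sigma^r\Big],
$$
whose norm is at most $2\varrho\big(1/(2\varrho)+W^{-2}\big)\le2$. As $J$ is 1-strongly convex,
$$
\|\beta^*-\beta^\circ\|\le\|\nabla J(\beta^\circ)\|\le3\sqrt b . \tag{16}
$$

*The coefficients of worker 2.* The number $w_l^\circ$ is the zero of
$$
\phi_l(x)=x-\nu\sum_j\pi_{lj}\,\psi\big(D\sigma^i_{lj}+\nu\pi_{lj}x\big).
$$
Thus $|w_l^\circ|\le\nu h\le h$, and (16) gives
$$
\|\beta^*\|\le\varrho+h\sqrt b+1+3\sqrt b\le2\varrho .
$$

The function $\phi_l(x)-x$ is nondecreasing, so $|x-w_l^\circ|\le|\phi_l(x)|$ for every $x$. If $\nu|x|\le D/2$, then (15) and $D\ge2\ln h$ give
$$
|\phi_l(x)-(x-\nu Y_l)|\le\nu he^{-D/2}\le1 .
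$$
When $\nu^2|Y_l|\le D/2$, take $x=\nu Y_l$ to obtain $|w_l^\circ-\nu Y_l|\le1$. Otherwise take $x=0$ to obtain $|w_l^\circ|\le1+\nu|Y_l|$, and hence $|w_l^\circ-\nu Y_l|\le1+2\nu|Y_l|$. Together these bounds give
$$
\|w^\circ-\nu Y\|\le\sqrt b+2\nu\mathcal E .
$$
Adding (16) proves (7). ∎
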